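# Weighted Restless Bandit and the Limits of Its Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan and Xu obtained approximation ratios 5 and 6 for two restless bandit problems whose arms are positively correlated two-state Markov chains, observed only when played. In the weighted problem, the arms played at each step obey a weight budget. In the multiply-constrained problem, they also obey a cardinality budget. We study how far the linear relaxation of these problems can take the two ratios, for ergodic arms that each fit in the budget. We construct multiply-constrained instances on which every policy falls short of the relaxation by a factor approaching $2+1/e\approx2.368$. Contention among the arms cannot explain this loss: if the states are visible, the worst factor is exactly $2/(1-e^{-2})\approx2.313$. Conversely, for both problems we design a policy within a factor 3 of the relaxation. It sometimes interrupts a good arm, and this is necessary: policies that never do so can lose a factor approaching $3+e^{-2}$. The exact gaps remain open.**

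## I. Introduction

A restless bandit models the sharing of a resource among processes that keep evolving while unattended. The standard tool for such problems is Whittle's linear program (LP) [13], which enforces the resource constraint only on average. The *gap* of this relaxation is the worst ratio between its value and the reward of the best policy. No analysis that compares a policy with the LP can prove a ratio below the gap.

In spectrum access and related applications, each arm is a two-state Markov chain whose state is revealed only by playing it. For one play per step, Guha *et al.* [4] showed that the gap lies between $e/(e-1)$ and 2. Wan and Xu [12] allowed many plays per step. They obtained ratio 5 under a weight budget (*weighted restless bandit*), and ratio 6 under simultaneous weight and cardinality budgets (*multiply-constrained restless bandit*). They gave no lower bound on the gap.

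One source of loss is contention: too many arms are good at some steps and too few at others. It is present even when all states are visible. Since the LP already charges for exploration, one might expect contention to determine the gap. With two budgets, this is false.

**Main Contributions:** We identify a second source of loss, which we call the *square law*. Suppose an arm can be used in only a fraction $s$ of the steps. Its good periods may then be discovered at $s$ times the usual rate, and only a fraction $s$ of each one is harvested. Thus only a fraction $s^2$ of its reward may survive. We use this effect to show that the multiply-constrained gap is at least $2+1/e$ (Theorem 6).

We also prove that the fraction $s^2$ can always be retained when the interruptions are independent of the arm. This leads to a policy that earns one third of the LP value in both problems (Theorem 11).

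Two further results put these bounds in context. With visible states, the worst loss against the LP is exactly $2/(1-e^{-2})$ in both problems (Theorem 12). So the second budget costs nothing in that setting, and hiding the states strictly increases the multiply-constrained gap. Moreover, policies that always keep a good arm, as those of [12] do, cannot guarantee a factor below $3+e^{-2}$ against the LP (Theorem 13).

Table I compares the bounds. Our results concern rewards relative to the LP, and make no claim about computational complexity.

TABLE I. Comparison of Bounds

| | Weighted | Multiply-constrained |
|---|---|---|
| Previous approximation ratio [12] | 5 | 6 |
| Our policy, against the LP | 3 | 3 |
| Lower bound, all policies | $2/(1-e^{-2})$ | $2+1/e$ |
| Lower bound, policies that keep good arms | $3+e^{-2}$ | $3+e^{-2}$ |
| Exact loss with visible states | $2/(1-e^{-2})$ | $2/(1-e^{-2})$ |

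Section II fixes the model. Section III proves the lower bound and Section IV designs the policy. Section V treats visible states and policies that keep good arms. Sections VI to VIII cover applications, related work and open questions.

## II. Model and Preliminaries

There are $N$ independent arms. At each step, arm $i$ moves from bad to good with probability $\alpha_i>0$, and from good to bad with probability $\beta_i>0$. We assume $\gamma_i=\alpha_i+\beta_i<1$. Playing the arm reveals its state and yields $r_i$ if that state is good. Each chain starts in its stationary distribution, in which it is good with probability $\pi_i=\alpha_i/\gamma_i$.

We scale the weight budget to $W=1$, and arm $i$ has weight $w_i\in(0,1]$. The arms played at a step have total weight at most 1, and there are at most $K$ of them. The weighted problem is the case $K=N$. A policy may use randomness and all past observations. Its reward is the lower limit of its expected average reward, and $OPT$ is the supremum over policies.

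We omit the index $i$ when one arm is under discussion. An arm last seen $t$ steps ago is good with probability
$$u_t=\pi+(1-\pi)(1-\gamma)^t\qquad\text{or}\qquad v_t=\pi\big(1-(1-\gamma)^t\big),$$
according as it was seen good or bad. The sequence $v_t$ increases, and
$$v_t\le\min\{\pi,\alpha t\},\qquad \max\{\pi,(1-\beta)^t\}\le u_t\le1-\beta.\tag{1}$$

Let $x^i_{gt},x^i_{bt}\ge0$ be the rates at which arm $i$ is played $t$ steps after being seen good or bad, respectively. Write $g_i=\sum_t x^i_{gt}$, $b_i=\sum_t x^i_{bt}$ and $Q_i=g_i+b_i$. The relaxation is
$$\begin{aligned}LP=\sup\ &\sum_i r_ig_i\\ \text{s.t. }&\sum_i w_iQ_i\le1,\qquad\sum_iQ_i\le K,\\ &\sum_t t\,(x^i_{gt}+x^i_{bt})\le1\quad\forall i,\\ &\sum_t x^i_{bt}v^i_t=\sum_t x^i_{gt}(1-u^i_t)\quad\forall i.\end{aligned}\tag{2}$$
We have $LP\ge OPT$ by [12, Lemmas 1 and 6]. Wan and Xu apply the program to arms of weight at most $1/2$, but the proof of this inequality does not use that restriction. We apply it to the whole instance. The *gap* is the supremum of $LP/OPT$.

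Multiplying all variables by a number in $(0,1)$ preserves the per-arm constraints. So a solution that exceeds the budgets by a factor $1+o(1)$ can be made feasible at a loss of the same factor.

**Lemma 1:** Fix $\pi$ and an integer $t\ge1$. As $\gamma\to0$, the per-arm constraints have solutions with $b\le1/t$, $g\le\pi$ and $g\to\pi$.

*Proof:* Take $x_{g1}=v_t/(v_t+t\beta)$ and $x_{bt}=\beta/(v_t+t\beta)$, with all other variables zero. Then use $v_t\le\alpha t$ and $v_t/(\alpha t)\to1$. ∎

The next lemma says that a slowly changing quantity cannot track faster arms.

**Lemma 2:** Let $Y_\tau\in[0,1]$ be a fixed function of the states at step $\tau$ of $n$ arms with $\alpha+\beta=\gamma$, and let $\bar Y$ be its mean. Let $a_\tau\in[0,1]$ be determined by all states and random choices up to step $\tau$. Suppose the long-run average of $E|a_\tau-a_{\tau-1}|$ is at most $\kappa$. Then, for every integer $d\ge1$, the long-run average of $E[a_\tau(Y_\tau-\bar Y)]$ is at most
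$$d\kappa+n(1-\gamma)^d.$$
For fixed $n$ and $\gamma$, the best such bound tends to 0 with $\kappa$.

*Proof:* Replacing $a_\tau$ by $a_{\tau-d}$ changes the average by at most $d\kappa$. Given everything up to step $\tau-d$, the $n$ states at step $\tau$ are within total variation distance $n(1-\gamma)^d$ of stationarity. ∎

We use two classical inequalities.

- *Harris [5].* Two events that are both decreasing in a family of independent, totally ordered random variables are nonnegatively correlated.
- *Hoeffding [6].* Let $S$ be a sum of $n$ independent Bernoulli variables, and let $k\ge ES$ be an integer. Then $\Pr\{S>k\}$ is at most the corresponding probability for the binomial distribution with $n$ trials and the same mean.

**Lemma 3:** For an integer $\mu\ge1$ and $t\in[0,1]$, let $B_\mu(t)=\Pr\{\mathrm{Poisson}(\mu t)>\mu\}$. A sum of independent Bernoulli variables with mean at most $\mu t$ exceeds $\mu$ with probability at most $B_\mu(t)$. Moreover, $\int_0^1B_\mu(t)\,dt\le0.12$.

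*Proof:* For the first claim, add trials of probability zero, apply Hoeffding's inequality, and let the number of trials grow.

For the second, let $X$ be Poisson with mean $\mu$. Standard Poisson identities give
$$\int_0^1B_\mu(t)\,dt=\frac{E(X-\mu-1)^+}{\mu}=E\,\frac{(X-\mu)^+}{X+1}$$
and $E(X-\mu)^+=\mu\Pr\{X=\mu\}\le\sqrt{\mu/2\pi}$. So the integral is at most $\sqrt{\mu/2\pi}/(\mu+2)$, which is below $0.12$ for $\mu\ge7$. The integral also equals $\Pr\{X=\mu\}-\Pr\{X>\mu\}/\mu$. For $\mu=1,\dots,6$, its values to three decimals are $0.104$, $0.109$, $0.106$, $0.103$, $0.099$ and $0.095$. ∎

## III. Lower Bound for Multiply-Constrained Restless Bandit

In our instance, heavy arms exhaust the weight budget and light arms exhaust the cardinality budget. The heavy arms change much faster than the light ones. Serving them therefore interrupts every good period of a light arm.

### A. Heavy and Light Arms

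Let $n$ be large and set $K=n^2$. All $o(1)$ terms refer to $n\to\infty$. We choose the parameters in the following order.

1. There are $n$ *heavy* arms, each with weight 1, reward $\rho=1+1/e$ and stationary probability $1/n$. Choose their common $\gamma$ so that Lemma 1, with $t=n^2$, gives $g\ge(1-1/n)/n$.
2. Choose $\beta<1/4$ so that the bound of Lemma 2 for the heavy arms, with $\kappa=\beta$, is at most $1/n$.
3. A *light* arm has reward $r=1/n$, turns bad with probability $\beta$, and has stationary probability $\pi=\beta/n$. Choose $t$ such that $v_t\ge(1-1/n)\pi$ for this arm. There are $M=(t+1)K$ light arms, each of weight $1/(nM)$.

Note that $r\pi K=\beta$.

**Lemma 4:** This instance has $LP\ge2+1/e-o(1)$.

*Proof:* By Lemma 1, the heavy arms earn at least $\rho(1-1/n)$ at total play rate at most $1+1/n$.

For each light arm, take $x_{bt}=1/(t+1)$ and $x_{g1}=v_t/(\beta(t+1))$. The per-arm constraints hold because $v_t/\beta\le1/n$. Together the light arms earn $rKv_t/\beta\ge1-1/n$. Their total play rate is at most $K(1+1/n)$, and their total weight is at most $1/n$.

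Each budget is exceeded by a factor of at most $1+o(1)$, so scaling completes the proof. ∎

### B. Reward of the Light Arms

Fix any policy. Let $A_\tau=1$ if no heavy arm is played at step $\tau$, and $A_\tau=0$ otherwise. Light arms can be played only when $A_\tau=1$. Define the moving average
$$a_0=0,\qquad a_\tau=(1-\beta)a_{\tau-1}+\beta A_\tau.\tag{3}$$
Then $a_\tau\in[0,1]$ and $|a_\tau-a_{\tau-1}|\le\beta$. Summing (3) gives
$$\sum_{\tau\le T}A_\tau-\frac1\beta\le\sum_{\tau\le T}a_\tau\le\sum_{\tau\le T}A_\tau.\tag{4}$$

**Lemma 5:** The expected reward of the light arms at step $\tau$ is at most $E[A_\tau a_\tau]+\sqrt{2/n}$.

*Proof:* Call a light arm *marked* if it has been seen good and has stayed good ever since. Let $Z_\tau$ count the marked arms at the end of step $\tau$, with $Z_0=0$. The light reward at step $\tau$ is at most $rA_\tau Z_\tau$.

For the analysis, reveal at each step the states of the played arms and of the arms that were marked at the previous step. Condition on everything revealed before step $\tau$ and on the policy's choices up to and including step $\tau$. The light arms are then independent. Each marked arm stays marked with probability $1-\beta$. An unmarked arm was last revealed bad or was never revealed, so it is good with probability at most $\pi$. At most $KA_\tau$ unmarked light arms are played.

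Let $\xi_\tau$ be $Z_\tau$ minus its conditional mean. We have shown that
$$Z_\tau\le(1-\beta)Z_{\tau-1}+\pi KA_\tau+\xi_\tau.$$
It follows that $EZ_\tau\le\pi K/\beta$. By conditional independence,
$$E\xi_\tau^2\le\beta\,EZ_{\tau-1}+\pi K\le2\pi K.$$
Unrolling the recursion and using $r\pi K=\beta$, we get
$$rZ_\tau\le a_\tau+r\sum_{k\le\tau}(1-\beta)^{\tau-k}\xi_k.$$
The $\xi_k$ are martingale differences. Hence the last term has second moment at most $r^2\cdot2\pi K/\beta=2/n$. The Cauchy–Schwarz inequality gives the claim. ∎

### C. Main Theorem

**Theorem 6:** The gap of the multiply-constrained restless bandit is at least $2+1/e$.

*Proof:* By Lemma 4, it suffices to show that every policy earns at most $1+o(1)$.

Let $G_\tau$ indicate that some heavy arm is good. Its mean is $1-(1-1/n)^n=1-1/e+o(1)$. The heavy reward at step $\tau$ is at most $\rho(1-A_\tau)G_\tau$.

Drop the index $\tau$ and write $\rho=(a+1/e)+(1-a)$. Then
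$$\begin{aligned}Aa+\rho(1-A)G&\le Aa+(a+1/e)(1-A)+(1-a)G\\&=1+\frac{a-A}{e}+(1-a)\big(G-(1-1/e)\big).\end{aligned}$$
The second term has nonpositive time average by (4). The third has expected time average at most $o(1)$, by Lemma 2 applied to $1-a_\tau$ and the choice of $\beta$. Lemma 5 adds at most $\sqrt{2/n}$. ∎

## IV. Algorithm Design for Both Problems

Fix a feasible solution of (2) and discard the arms with $g_i=0$. Sort the others by nonincreasing weight. The *pivot* is the first arm at which the running sum of the $Q_i$ exceeds 2. The arms before it form the *head*, and those after it form the *tail*. If there is no pivot, all arms belong to the head.

The head arms and the pivot are played one at a time. The tail uses the remaining room and is interrupted when necessary.

### A. A Single Arm under Interruptions

By (1) and (2), every arm satisfies
$$\beta g\le\sum_t x_{bt}v_t\le\alpha\sum_t t\,x_{bt}\le\alpha(1-g).$$
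Therefore
$$g\le\pi\qquad\text{and}\qquad\theta:=\frac{\beta g}{\sum_t x_{bt}v_t}\le1.\tag{5}$$

The *plan* of the arm is an abstract process made of independent cycles. Each cycle has three parts.

1. Draw $t$ with probability $x_{bt}/b$. Wait $t-1$ steps, plus an independent random number of padding steps.
2. Make one play, the *probe*, which succeeds with probability $\theta v_t$.
3. After a successful probe, make *follow-up* plays until one fails. Each succeeds with probability $1-\beta$.

A probe and its follow-ups form an *episode*. A probe succeeds with overall probability $\beta g/b$. So a cycle has $g/b$ follow-ups and $g/b$ successes in expectation. Without padding, its mean length is $(\sum_t t\,x_{bt}+g)/b\le1/b$. Choose the padding to make the mean exactly $1/b$.

The plan is a positive recurrent Markov chain. In stationarity, a step is a play with probability $Q$, a success with probability $g$, and a successful probe with probability $\beta g$.

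We run the plan on the real arm, possibly pausing between plan steps, as follows.

- At a probe, the arm has been unplayed for at least $t-1$ steps. By (1), it is good with known probability $\omega\ge v_t$. The probe succeeds if the arm is good and a coin of bias $\theta v_t/\omega$ shows heads. The episode is then *live*.
- Suppose a follow-up of a live episode comes $d$ real steps after the previous play. The episode stays live if the arm is good and a coin of bias $(1-\beta)^d/u_d$ shows heads. This has probability $(1-\beta)^d$ and counts as a success. Otherwise the episode ceases to be live, and a further coin tops up the total success probability to $1-\beta$.
- In an episode that is not live, each follow-up succeeds according to a coin of bias $1-\beta$.

Thus the plan has its prescribed transition probabilities, whatever the pauses. Every play after which the episode is live earns $r$.

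**Lemma 7 (square law):** Let $A_1,A_2,\dots\in\{0,1\}$ be a fixed sequence. Start the plan in stationarity with no live episode, and advance it exactly at the steps with $A_\tau=1$. The expected reward in the first $T$ steps is at least
$$\frac{rg}{T}\bigg(\Big(\sum_{\tau\le T}A_\tau-\frac1\beta\Big)^{\!+}\bigg)^2.$$

*Proof:* A successful probe occurs at step $k$ with probability $\beta gA_k$. Given this, if $\tau\ge k$ and $A_\tau=1$, that episode is live after step $\tau$ with probability $(1-\beta)^{\tau-k}$. For fixed $\tau$, the events for different $k$ are disjoint. Hence the expected reward is at least $rg\sum_{\tau\le T}A_\tau a_\tau$, with $a_\tau$ as in (3).

By (3) and the Cauchy–Schwarz inequality,
$$\beta\sum A_\tau a_\tau=\sum a_\tau^2-(1-\beta)\sum a_\tau a_{\tau-1}\ge\beta\sum a_\tau^2\ge\frac\beta T\Big(\sum a_\tau\Big)^2.$$
Now apply (4). ∎

### B. The Head and the Pivot

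Let $m\le2$ be the sum of the $Q_i$ over the head. Table II schedules these arms in rounds.

TABLE II. One Round for the Head and the Pivot

| Stage | Action |
|---|---|
| 1 | Play the pivot, or idle if there is none, for an independent random number of steps. This number is at least 1 and has mean $3-m$. |
| 2 | Advance the plan of each head arm by one step, in turn. If this step is a probe, carry out the whole episode at once, in consecutive real steps. Waiting steps, and follow-ups already carried out, take no real time. |

**Lemma 8:** Each head arm $i$ is played in a fraction $Q_i/3$ of the steps. Each head arm, and the pivot, earns at least $r_ig_i/3$.

*Proof:* Every round begins with a step in which no head arm is played. So the required wait precedes every probe. There are no pauses within an episode, so every success earns $r_i$.

By the renewal-reward theorem, $k$ rounds almost surely contain $kQ_i+o(k)$ plays and $kg_i+o(k)$ successes of head arm $i$. They take $3k+o(k)$ steps. Bounded convergence gives the claims for the head.

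The pivot is played in a fraction $1-m/3\ge1/3$ of the steps, and these steps are independent of its state. It earns at least $r\pi/3$, which is at least $rg/3$ by (5). ∎

### C. The Tail

Suppose the tail is nonempty. Let $u$ be the weight of the pivot, and put
$$\Delta=1-2u,\qquad D=\sum_{\text{head}}(w_i-u)Q_i,\qquad S=\sum_{\text{tail}}w_iQ_i.$$
The head and the pivot have total rate greater than 2. The weight budget therefore gives $\Delta>0$ and $D+S\le\Delta$. The cardinality budget gives $\mu:=K-2\ge1$ and $\sum_{\text{tail}}Q_i\le\mu$. Define
$$\sigma=S/\Delta\in(0,1],\qquad s(t)=\frac{2+\sigma}{3}\,e^{-\sigma t},\qquad L=1000.$$

At the start, each tail arm $j$ draws an independent uniform *level* $\ell_j\in\{1,\dots,L\}$, which it keeps forever. Pairs (level, index) are ordered lexicographically. Write $j\prec i$ if $(\ell_j,j)<(\ell_i,i)$. Table III gives the policy, with coin biases $k_{j,\ell}$ chosen below.

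TABLE III. One Step for the Tail

| Stage | Action |
|---|---|
| 1 | Let $h\ge u$ be the weight of the arm played by Table II. |
| 2 | For each tail arm $j$, let $Y_j$ indicate that its next plan step is a play. Toss a fresh coin $C_j$ of bias $k_{j,\ell_j}$, and put $Z_j=Y_jC_j$. |
| 3 | The *weight gate* of $i$ is open if $h+\sum_{j\prec i}w_jZ_j\le1-u$. Its *count gate* is open if $\sum_{j\prec i}Z_j\le\mu$. |
| 4 | Arm $i$ is *enabled* if $C_i=1$ and both gates are open. Advance the plan of every enabled arm by one step, and pause the others. |

The policy is feasible. Indeed, the last tail arm played has weight at most $u$ and finds both gates open. So the total weight is at most 1, and at most $1+\mu+1=K$ arms are played.

We first analyze Table III as a one-step experiment. In it, $h=w_i$ with probability $Q_i/3$ for each head arm $i$, and $h=u$ with the remaining probability. Each $Y_j$ is Bernoulli with mean $Q_j$. These variables are independent of each other, of the levels and of the coins. In particular,
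$$E(h-u)=D/3\le(1-\sigma)\Delta/3.$$

**Lemma 9:** The biases can be chosen so that, in this experiment,
$$\Pr\{i\text{ is enabled}\mid\ell_i=\ell\}\ge s(\ell/L)\big(1-B_\mu(\ell/L)\big).$$

*Proof:* Let $O_i$ indicate that the weight gate of $i$ is open, and let $q_{i,\ell}=E[O_i\mid\ell_i=\ell]$. This number depends only on the biases of earlier pairs. We show by induction over the pairs that $q_{i,\ell}\ge s(\ell/L)$, and we then set $k_{i,\ell}=s(\ell/L)/q_{i,\ell}$.

Fix the pair $(\ell,i)$. Without conditioning on any level, let $J=\{j:(\ell_j,j)<(\ell,i)\}$. This set may contain $i$, which only increases the sum below. Therefore
$$1-q_{i,\ell}\le\Pr\Big\{h-u+\sum_{j\in J}w_jZ_j>\Delta\Big\}.$$
On this event, we also have $h-u+\sum_{j\in J}w_jZ_jO_j>\Delta$. The reason is that the weight gates stay open until the running sum first exceeds $\Delta$.

For every earlier pair $(\ell',j)$, the choice of its bias gives
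$$E\big[Z_jO_j\mathbf 1\{\ell_j=\ell'\}\big]=Q_j\,s(\ell'/L)/L.$$
Markov's inequality now yields
$$q_{i,\ell}\ge1-\frac{1-\sigma}3-\frac\sigma L\sum_{\ell'=1}^{\ell}s(\ell'/L)\ge s(0)-\sigma\int_0^{\ell/L}s(t)\,dt=s(\ell/L).$$
This completes the induction.

Given $\ell_i=\ell$, the variables $Z_j\mathbf 1\{j\prec i\}$ for $j\ne i$ are independent, with total mean at most $\mu\ell/L$. By Lemma 3, the count gate is open with probability at least $1-B_\mu(\ell/L)$. Both gates are decreasing in these variables and in $h$. Harris's inequality and the independence of $C_i$ give the claim. ∎

**Lemma 10:** Each tail arm $i$ earns at least $r_ig_i/3$.

*Proof:* Start the tail plans independently in stationarity. Condition on the levels, on all coins $C_j$ at all steps, and on the whole schedule of Table II.

The steps at which arm $i$ is enabled are then determined by the arms $j\prec i$. They are independent of the real chain of $i$ and of the randomness used by its plan. This has two consequences. First, Lemma 7 applies to arm $i$ conditionally on those steps. Second, given the full trajectories of all earlier arms, the plan of $i$ is in its stationary distribution at every fixed step.

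By induction along $\prec$, the variables $Y_j$ at any fixed step are thus independent Bernoulli variables with means $Q_j$. They are also independent of everything we conditioned on. By Lemma 8, the time-averaged law of $h$ converges to its law in the experiment. So, given $\ell_i=\ell$, the expected fraction of enabled steps converges to the probability in Lemma 9.

Let $F(t)=s(t)^2(1-B_\mu(t))^2$, a decreasing function with values in $[0,1]$. By Lemma 7 and Jensen's inequality, arm $i$ earns at least
$$\frac{r_ig_i}L\sum_{\ell=1}^LF(\ell/L)\ge r_ig_i\Big(\int_0^1F(t)\,dt-\frac1L\Big).$$

It remains to bound the integral. We have
$$\int_0^1s(t)^2\,dt=\Big(\frac{2+\sigma}3\Big)^2e^{-\sigma}\,\frac{\sinh\sigma}\sigma.$$
On $(0,1]$, the logarithmic derivative of this expression is
$$-\frac\sigma{2+\sigma}+\coth\sigma-\frac1\sigma\le-\frac\sigma{2+\sigma}+\frac\sigma3\le0.$$
So the expression is at least its value at $\sigma=1$, namely $(1-e^{-2})/2>0.4323$.

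Both factors of $F$ decrease. Chebyshev's integral inequality, Jensen's inequality and Lemma 3 give
$$\int_0^1F(t)\,dt-\frac1L\ge0.4323\cdot0.88^2-0.001>\frac13.\qquad∎$$

### D. Main Theorem

**Theorem 11:** For every feasible solution of (2), some policy earns at least one third of its objective value. Hence both the weighted and the multiply-constrained restless bandit have gap at most 3.

*Proof:* Run Tables II and III together, and sum the bounds of Lemmas 8 and 10 over the arms. ∎

## V. Visible States and Persistent Policies

### A. Visible States

Suppose the player sees all current states before choosing which arms to play. Let $OPT_{\rm vis}$ be the best reward in this setting. Put $f(y)=(1-e^{-y})/y$ and $c=f(2)$.

**Theorem 12:** In both problems, the supremum of $LP/OPT_{\rm vis}$ is exactly $1/c=2/(1-e^{-2})$, which is less than $2+1/e$.

*Proof:* For the lower bound, we use the example of [8]. Take $n$ arms of weight $1/2+1/n$, reward 1 and stationary probability $2/n$, with $K=n$. For small enough $\gamma$, Lemma 1 gives $LP\ge2-o(1)$. Only one arm fits at a time, so $OPT_{\rm vis}=1-e^{-2}+o(1)$.

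For the upper bound, fix a feasible solution. By (5), at each step we can declare a random subset of the good arms *active*, so that each arm $i$ is active independently with probability $g_i$. The vector $(g_i)$ obeys both budgets. We select each arm, while it is active, with total probability at least $cg_i$.

Define the head, pivot and tail as in Section IV, with $g_i$ in place of $Q_i$. Each active head arm $j$ either stays silent or *rings* at a random time in $[0,1]$. Choose this law so that $j$ rings by time $t$ with unconditional probability $1-e^{-g_jt}$. The first arm to ring is selected. If the competing rates sum to $y$, arm $j$ wins with probability $g_jf(y)$. This settles the case with no pivot, since then $f(y)\ge c$.

Otherwise, let the head have total rate $2-\delta$ and the pivot have rate $\delta+\varepsilon\le1$. An active pivot joins the head with total probability $\delta$, and competes there with rate $\delta$. It joins the tail with total probability $\varepsilon$. Each competitor in the head now wins with probability $c$ times its rate.

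Let $h$ be the weight of the winner, and let $h=u$ if nobody rings. Scan the active tail arms in the order of independent uniform times in $[0,1]$. Select an arm if the two gates of Table III are open, where $Z_j$ now indicates activity. As before, the selection is feasible. We also have $D+S\le\Delta$ and total tail rate at most $\mu$, where the tail now includes the pivot's share $\varepsilon$.

*Tail arms other than the pivot.* By Markov's inequality, the weight gate is closed with probability at most $(cD+S/2)/\Delta\le1/2$. By Lemma 3, the count gate is open with probability at least $0.88$.

To combine the gates, fix the ring times of the head arms and the time at which the pivot would ring in the head. The count gate does not depend on these times. Order the pivot's status as
$$\text{in the head}<\text{inactive}<\text{in the tail}.$$
Since $u$ is the least possible value of $h$, both gates are decreasing in this status. They are also decreasing in the activities of the other tail arms, in the arm's own scan time, and in the negatives of the other scan times. By Harris's inequality, both gates are open with probability at least $0.44>c$.

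*The pivot.* Given that the pivot is in the tail, head arm $j$ wins with probability $g_jf(2-\delta)$. Convexity of $f$, together with $f(2)\le13/30$ and $f(1)\le19/30$, gives
$$f(2-\delta)\le\tfrac12+\tfrac15\big(\delta-\tfrac13\big).$$
The same argument therefore selects the pivot from the tail with conditional probability at least $c-\frac15(\delta-\frac13)^+$. Its total shortfall is at most
$$\tfrac15(1-\delta)\big(\delta-\tfrac13\big)^+\le\delta^2/15.$$

To repay this, also select the pivot when it is active in the head and nobody rings. The gates have reserved room for it. This event has probability
$$(\delta-1+e^{-\delta})\,e^{-(2-\delta)}\ge e^{-2}\delta^2/2\ge\delta^2/15.\qquad∎$$

### B. Persistent Policies

A policy is *persistent* if it replays, at the next step, every arm that it has just seen good. The policies in [12] are persistent. The next construction adapts the online knapsack example of Jiang *et al.* [8], with time scales taking the place of arrival order.

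**Theorem 13:** There are weighted instances with $LP\ge3+e^{-2}-o(1)$ on which every persistent policy earns at most $1+o(1)$.

*Proof:* Use the following arms.

| Type | Number | Weight | $\pi$ | Reward |
|---|---|---|---|---|
| large | 1 | 1 | $1/n$ | $n$ |
| medium | $n$ | $1/2+1/n$ | $2/n$ | 1 |
| small | 1 | $1/n$ | $1-1/n$ | $e^{-2}$ |

Choose the three values of $\gamma$ from top to bottom, each sufficiently small in terms of $n$ and the preceding values. Lemma 1 with $t=n^2$, followed by scaling, gives $LP\ge1+2+e^{-2}-o(1)$.

Let $I_\tau$ indicate that the small arm is played and good. Let $J_\tau$ indicate the same for some medium arm. Under a persistent policy, each indicator drops from 1 to 0 with probability at most the corresponding $\beta$ per step. Its rises outnumber its drops by at most one. So its long-run rate of change is at most $2\beta$.

The large arm can be played at step $\tau$ only if $I_{\tau-1}=J_{\tau-1}=0$. Write $\langle\cdot\rangle$ for an expected time average over a long horizon. By Lemma 2 and the choice of time scales, the large arm earns at most $\langle(1-I)(1-J)\rangle+o(1)$.

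Next, $J_\tau=1$ requires some medium arm to be good, which has probability $1-e^{-2}+o(1)$. Lemma 2 applied to $I_\tau$ gives
$$\langle IJ\rangle\le(1-e^{-2})\langle I\rangle+o(1).$$
Up to $o(1)$, the total reward is therefore at most
$$\big\langle e^{-2}I+J+(1-I)(1-J)\big\rangle=1-(1-e^{-2})\langle I\rangle+\langle IJ\rangle\le1+o(1).\qquad∎$$

## VI. Applications

Wan and Xu model three tasks by these bandits: opportunistic spectrum access, routing of unmanned aerial vehicles, and downlink scheduling. An arm is a channel or a target, its weight is a power or energy cost, and $K$ bounds the number of simultaneous transmissions or visits. Every bandit instance can be read as an instance of each task. Theorems 6 and 11 therefore give the following.

**Corollary 14:** For the multiply-constrained versions of these three tasks, as modeled in [12] and under the assumptions of Section II, the gap of (2) lies in $[2+1/e,\,3]$.

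## VII. Related Work

Whittle [13] introduced the relaxation. Guha *et al.* [4] analyzed it for the arms considered here, and our plans are randomized versions of their single-arm policies. Wan and Xu [12] extended their Lyapunov analysis to weights by serving either the heavy or the light arms. Our policy serves both kinds together. Guiding real arms by simulated single-arm processes is also the idea behind the policy of Hong *et al.* [7], which concerns a limit with many identical arms.

With visible states, rounding the LP becomes contention resolution [3]. For one knapsack constraint, Jiang *et al.* [8] proved the optimal online guarantee $1/(3+e^{-2})$ and gave the upper bound $(1-e^{-2})/2$. Ma *et al.* [10] achieved $1/3$, which they report as the best known guarantee even offline. The constant $2+1/e$ also occurs in [10], where it comes from a different instance and from a restriction to two arrival orders. For reusable resources, Aminian *et al.* [2] gave a stationary knapsack scheme with guarantee $1/4$, and showed that such schemes cannot exceed $3/10$. In all these models, learning whether an item is active is free, so the loss in Lemma 5 does not arise.

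Several of our tools come from the rounding literature. Sorting by weight and cutting by fractional mass goes back to Shmoys and Tardos [11]. Attenuating acceptance probabilities to an exact target follows Alaei [1]. Exponential targets in random order, and the single-item rule in Theorem 12, follow Lee and Singla [9]. Combining constraints through a correlation inequality follows Chekuri *et al.* [3].

## VIII. Conclusion

Against the relaxation (2), both the weighted and the multiply-constrained restless bandit admit the factor 3, which persistent policies cannot guarantee. With two budgets, no factor below $2+1/e$ is possible, although visible states would permit one. We have not determined either gap exactly, and our lower bounds do not apply to stronger relaxations. It remains open whether the multiply-constrained gap equals $2+1/e$, and whether hidden states increase the gap under a weight budget alone.
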